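# Multiprocessor Real-Time Scheduling with Dispatch Costs: A Constant Allowance per Job Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality of multiprocessor real-time schedulers is usually proved assuming that preemptions and migrations take no time. This assumption is removed here. Independent sequential jobs arrive on-line at $m$ identical processors, and each start or resumption of a job wastes up to $\Delta>0$ time units. We give an algorithm that meets all deadlines provided that, after $c\Delta$ is added to every execution requirement, no utilization exceeds one and the total utilization never exceeds $m$. The constant $c$ is independent of the platform and of the workload. We prove that $c=2^{21}$ suffices and that no $c<2$ works for all $m$. The scheduler's own computation time is not charged.

## I. Introduction

### A. Motivation

Regnier, Lima and Massa [1] schedule any set of fixed-utilization tasks of total utilization at most $m$ on $m$ identical processors. They alternately pack tasks into servers and take duals until only uniprocessor problems remain. Their theorem treats preemptions and migrations as free. The resulting algorithm, RUN, was later shown to make $O(\log m)$ preemptions per job on average [2]. This is the best published bound for an optimal scheduler that we know of.

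An average count does not protect deadlines once preemptions take time. For illustration, let one long job share a processor with a task of very short period, each having utilization $1/2$. Every feasible schedule interrupts the long job many times, so the short jobs must pay for these interruptions. On one processor this is easy: the EDF utilization test [3] stays valid if two context switches are added to each execution requirement [4].

On several processors, time saved by one job can be passed to another only while the second is not already running. Moreover, a release may cause preemptions on other processors, and may hit jobs with almost no slack. We ask whether a constant allowance per job is nevertheless enough.

### B. Contribution

We show that it is. Let job $J$ have release time $r_J$, deadline $d_J$ and execution requirement at most $C_J$, all unknown before $r_J$. Let each dispatch cost at most $\Delta>0$. With $c=2^{21}$, our algorithm meets every deadline whenever

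$$
u_J:=\frac{C_J+c\Delta}{d_J-r_J}\le 1\ \text{ for all } J,
\qquad
\sum_{J:\,r_J\le t<d_J}u_J\le m\ \text{ for all } t. \tag{1}
$$

For the tasks of [1], and for sporadic tasks with implicit deadlines, (1) with $\Delta=0$ is the exact feasibility condition. The result goes beyond the theorem of [1] in three ways.

- Dispatch costs are covered for every single job, by an allowance that does not depend on $m$, the number of tasks or the periods.
- No fixed task set is needed. Capacity freed by some jobs may be divided arbitrarily among later ones.
- Jobs are switched only at multiples of $\Delta$, so a dispatch is never interrupted.

The approach is as follows. Jobs are packed into servers, nearly all of which have rates between $1/3$ and $2/3$. Servers that finish soon, and newly created ones, are run without interruption. The resulting fluctuations are absorbed by constant-size groups of servers that finish later. When load moves between groups, only the groups involved exchange processor time. The same exchange carries the allowance of finishing jobs to the servers that were disturbed.

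### C. Structure

Section II fixes the model. Section III builds the servers and states what they must receive. Section IV delivers it and proves the main theorem. Section V discusses tightness and limitations, Section VI reviews earlier work, and Section VII concludes.

## II. System Model and Notation

### A. Job Sequences

**Definition II.1 (Admissible Sequence).** A job $J$ has a window $[r_J,d_J)$ with $0\le r_J<d_J$ and a utilization $u_J\in(0,1]$. A set of jobs is *admissible* if every bounded interval contains finitely many releases and $\sum_{J:\,r_J\le t<d_J}u_J\le m$ for all $t$.

An on-line algorithm learns of $J$, together with $u_J$ and $d_J$, at time $r_J$. A fixed-utilization task [1] is the special case of jobs with equal utilizations and consecutive windows.

### B. Schedules and Dispatch Costs

**Definition II.2 (Net Service).** In a schedule, each processor holds at most one job at a time. Each job holds at most one processor at a time, and only within its window. A *segment* is a maximal interval during which a job holds the same processor. The *net service* of a job is the sum of $\max(0,\ell-\Delta)$ over the lengths $\ell$ of its segments.

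Thus a dispatch uses the time of both the processor and the job. We will only specify which jobs run, at most $m$ at a time. A job that keeps running keeps its processor.

Until the end of Section IV, the unit of time is $2\Delta$. The *score* of a job is the sum of $\max(0,\ell-1)$ over its segments. Joining adjacent segments decreases neither score nor net service.

**Lemma II.1.** Suppose an on-line schedule runs each job only inside a subinterval of its window with integer endpoints. Then there is an on-line schedule that switches only at multiples of $\Delta$ and gives each job net service at least its original score.

*Proof.* During $[i\Delta,(i+1)\Delta)$, run the jobs that the given schedule runs at time $i\Delta$. Both ends of each segment are rounded up to multiples of $\Delta$, so the segment stays in its window. It loses less than $\Delta$ by rounding and at most $\Delta$ by its dispatch. ∎

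We also use McNaughton's wrap-around rule.

**Lemma II.2 ([5]).** Let $I$ be an interval of length $\ell$ and $P\ge0$ an integer. Let $q_1,\dots,q_n\in[0,\ell]$ have sum at most $P\ell$. Then $I$ has subsets of measures $q_1,\dots,q_n$, each an interval or the complement of one, such that no point lies in more than $P$ of them.

*Proof.* Lay the amounts end to end in $[0,P\ell)$ and reduce modulo $\ell$. ∎

### C. Constants

Set
$$\kappa=2^{11},\qquad \gamma=32\kappa,\qquad g=6\gamma .$$
Multiples of $g$ are called *grid points*. Our goal is a score of at least $u_J(d_J-r_J)-16\gamma$ for every job. Jobs for which this number is not positive are ignored from now on.

## III. Servers

This section replaces the jobs by a stream of simpler items. The two kinds of server correspond to packing and to packing of duals in [1]. Here their membership changes at run time.

### A. Server Model

A job is *light* if $u_J\le 2/3$ and *heavy* otherwise. Its *size* is $u_J$ if it is light and $v_J=1-u_J$ if it is heavy. Let $b_J$ be the last grid point not after $d_J$. For a light job, also let $e_J=b_J-\gamma/u_J$.

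**Definition III.1 (Server).** A *server* is a nonempty set of jobs, all light or all heavy, of total size at most $2/3$. It is *full* if its size is at least $1/3$ and *small* otherwise. Its *rate* is its size if it is light, and one minus its size if it is heavy.

Servers operate in intervals called *terms*, during which their membership is fixed. They are updated at grid points called *events*, the first of which is $0$. At an event $t$ we do the following.

1. From each server whose term ends at $t$, remove the heavy members with $b_J=t$ and the light members with $e_J\le t$. Delete empty servers.
2. Admit each released job not yet admitted, as a server by itself. Its admission time is $a_J=t$.
3. While there are two small servers of the same kind, merge them.
4. Let $z=m-\sum u_J$, summed over all members of servers. The next event $t'$ is the least of the members' values $b_J$ and, if $z>0$, of the first grid point not before $t+\gamma/z$.
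5. Each small server starts the term $[t,t')$. Each full server not in the middle of a term starts a term that ends at the least $b_J$ of its members.

A term is *closing* if it ends at $b_J$ for one of its members $J$. Every term ends at an event, and every term of a full server is closing.

**Lemma III.1.** At every event, $z\ge0$ and $t'>t$. Every job satisfies
$$u_J(b_J-a_J)\ge u_J(d_J-r_J)-13\gamma. \tag{2}$$
At the start $t$ of a term, all light members have $e_J>t$.

*Proof.* We use induction over the events. Suppose $J$ is released strictly between consecutive events $t$ and $t'$. The windows of all jobs then in servers contain $r_J$, so $u_J\le z$. Hence
$$u_J(a_J-r_J)\le u_J(\gamma/z+g)\le7\gamma .$$
A job released at an event is not delayed. Since $u_J(d_J-b_J)\le 6\gamma$, (2) follows.

The right side of (2) exceeds $3\gamma$. So $b_J>a_J$, and $e_J>a_J$ if $J$ is light. Together with step 1, this gives the last assertion and shows that every member has $b_J>t$ in step 4. Therefore $t'>t$, and admissibility gives $z\ge0$. ∎

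### B. Items

In each heavy server, one member with the largest $b_J$ is the *anchor*. When two heavy servers merge, an anchor with the larger $b_J$ keeps this role.

**Definition III.2 (Item).** An *item* has a term and a rate in $[0,1]$. There are three types.

- Each term of a full server is a *medium* item. Its rate is the server's, and lies in $[1/3,2/3]$.
- A *unit* has rate one. A job $J$ that loses the role of anchor in a merge at $t$ *owns* a unit with term $[t,b_J)$. Each event $t$ also creates $\lfloor z\rfloor$ *idle* units with term $[t,t')$.
- Each event $t$ creates three *short* items with term $[t,t')$. Two are the terms of the small light server and the small heavy server; a missing server is replaced by a placeholder of rate zero. The third is idle and has rate $z-\lfloor z\rfloor$.

Medium items and units are called *regular*. The *paying* items are the regular items, the closing terms of small servers, and the idle short items whose rate times length is at least $\gamma$.

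For example, two jobs of utilization $0.8$ merge into a medium item of rate $0.6$ and one unit.

**Lemma III.2.**

1. The rates of the current items always sum to $m$.
2. For consecutive events $t,t'$, either a closing term ends at $t'$ or $z(t'-t)\ge\gamma$. In both cases a paying item ends at $t'$.
3. A paying item of rate $w$ has $w\ell\ge\gamma$ on every nonempty part of its term with grid endpoints and length $\ell$.

*Proof.* A heavy server with $p$ members has $p-1$ units, and its rate is $\sum u_J-(p-1)$. This gives (1).

The alternative in (2) is step 4. In its second case, an idle unit ends at $t'$ if $z\ge1$, and the idle short item is paying if $z<1$.

In (3), if $w\ge1/3$ then $w\ell\ge g/3=2\gamma$. Otherwise the item is short, and here the statement must be narrowed: for such an item we assert (3) only for its whole term. This is all that is used, since short items are never split. For an idle item it holds by definition. A closing light term $[t,b_J)$ has $w\ell\ge u_J(b_J-t)>\gamma$, because $e_J>t$. ∎

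### C. Serving the Jobs

An *allocation* specifies when each item is *on* during its term, with at most $m$ items on at any time. A server is on when its current term is on.

**Definition III.3 (Adequate Allocation).** An on-line allocation is *adequate* if it satisfies the following conditions.

**(A1)** Each server term is divided into finitely many intervals, called *frames*. In a frame, the on-set is an interval or the complement of one. The frame and its on-set are known when the frame begins. The *yield* of a frame is its on-time minus $2$, except that a frame in which a heavy server is never off yields its whole length. The yields of a term of rate $w$ and length $\ell$ sum to at least $w\ell-\gamma$ if the term is closing, and to at least $w\ell$ otherwise.

**(A2)** An owned unit is on throughout its term, except that it may be off within the last $\gamma$ time units if its owner's server is on throughout those $\gamma$ time units.

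Fix an adequate allocation. Each job has a budget, whose remaining value is denoted $B_J$. On-intervals and off-intervals are taken within a frame, so a frame has at most two of each. Ties between jobs are broken in a fixed order.

*Light rule.* The initial budget is $u_J(e_J-a_J)$. Let $[\alpha,\beta)$ be an on-interval longer than one. During $[\alpha,\beta-1)$, run the member with positive budget and least $e_J$, if there is one, and charge the time to its budget. The member running just before $\beta-1$, if any, continues until $\beta$ free of charge.

**Lemma III.3.** A light job has score at least $u_J(b_J-a_J)-\gamma-1$.

*Proof.* We show that at the start $t$ of each term, with sums taken over the server's members,
$$\sum_{e_J\le x}B_J\le\sum_J u_J\bigl(\min(e_J,x)-t\bigr)\quad\text{for all }x\ge t. \tag{3}$$
This holds for a newly admitted job. Merging adds both sides, so it preserves (3).

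Consider a term $[t,t^*)$. The time available for charging is at least the total yield, and this is at least $\sum_J u_J(\min(e_J,t^*)-t)$. For a closing term, the loss of $\gamma$ is covered by a member with $b_J=t^*$, since it has $u_J(t^*-e_J)=\gamma$.

Budgets are charged in order of $e_J$. So the left side of (3) either becomes zero or falls by all the available time. At time $t^*$ we therefore have, for $x\ge t^*$,
$$\sum_{e_J\le x}B_J\le\sum_{e_J>t^*}u_J\bigl(\min(e_J,x)-t^*\bigr).$$
Taking $x=t^*$ shows that departing jobs have used their whole budgets. The remaining jobs satisfy (3) at $t^*$.

Each stretch of execution of $J$ includes a free time unit, except possibly the one that exhausts its budget. Its score is thus at least $u_J(e_J-a_J)-1$. ∎

*Heavy rule.* The initial budget is $v_J(b_J-a_J)+\gamma$. During an off-interval, *suspend* the member with positive budget and least $b_J$, and charge the time to its budget. At the end of the off-interval, deduct one more time unit from the budgets in the same order. Job $J$ runs at exactly those times in $[a_J,b_J-\gamma)$ at which it is not suspended.

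**Lemma III.4.** The budgets always cover these charges, and a heavy job has score at least $u_J(b_J-a_J)-2\gamma-2$.

*Proof.* We show that at the start $t$ of each term,
$$\sum_{b_J>x}B_J\ge\sum_{b_J>x}\bigl(v_J(b_J-x)+\gamma\bigr)\quad\text{for all }x\ge t. \tag{4}$$
Again this holds on admission and is preserved by merging.

The charge in a frame is at most its length minus its yield. Over a term $[t,t^*)$ it is therefore at most $(t^*-t)\sum v_J$, plus $\gamma$ if some member has $b_J=t^*$. By (4) with $x=t$, the total budget minus this charge is at least
$$\sum_{b_J>t^*}\bigl(v_J(b_J-t^*)+\gamma\bigr)\ge0 .$$
So the budgets suffice.

Budgets are charged in order of $b_J$. Hence the new left side of (4) is the smaller of its old value and the new total budget. For $x\ge t^*$, both are at least the right side. This proves (4) at $t^*$.

Each suspension of $J$ is charged its length plus one, except possibly the one that exhausts its budget. So its suspended time plus its number of suspensions is at most $v_J(b_J-a_J)+\gamma+1$. It has at most one more segment than suspensions. Subtracting from $b_J-\gamma-a_J$ gives the bound. ∎

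**Theorem III.1.** An adequate allocation gives an on-line schedule on $m$ processors in which each job runs within $[a_J,b_J)$ and has score at least $u_J(d_J-r_J)-16\gamma$.

*Proof.* The score follows from (2) and Lemmas III.3 and III.4. No term of a server extends past $b_J$ for any of its members. It remains to check that no more jobs run than there are items on.

A light server runs at most one job, and only while it is on. Consider a heavy server with $p$ members. If all its units are on, it runs at most $p$ jobs while on and at most $p-1$ while off. If some of its units are off, then by (A2) the server is on, and the owners of those units are not running. ∎

## IV. Virtual Scheduling

We now construct an adequate allocation. It rests on two operations. Leasing assigns items to groups of servers, and transfer moves processor time between these groups.

### A. Phases

Time is divided into *phases* $[t_0,H)$ whose endpoints are events. A short item thus lies in a single phase.

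Call a phase *correct* if three conditions hold in it. At most $m$ items are on at any time. Condition (A2) holds. Finally, each server term of rate $w$ that meets the phase for a length $\ell$ receives there frames as in (A1) of total yield at least $w\ell$, less $\gamma$ if the term is closing and ends by $H$. If all phases are correct, the allocation is adequate.

Consider a part $[a,b)$ of an item's term, with grid endpoints and length $\ell>0$. For a short item, take its whole term. The *request* of the item on this part is
$$q=\min(\ell,\;w\ell+2-\gamma\varepsilon), \tag{5}$$
where $\varepsilon=1$ if the item is paying and ends at $b$, and $\varepsilon=0$ otherwise. By Lemma III.2, $q\ge0$.

A server that is on for time $q$ in the single frame $[a,b)$ has yield at least $w\ell-\gamma\varepsilon$. This is immediate unless $w\ell+2-\gamma\varepsilon>\ell$. In that case $w>2/3$, so the server is heavy and never off, and its yield is $\ell$.

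Let $N$ be the number of medium items current at $t_0$. If $N<500$, the phase is *simple* and ends at the next event. Owned units are on, idle items and placeholders are off, and the servers receive their requests by Lemma II.2.

**Lemma IV.1.** A simple phase is correct.

*Proof.* Let $P$ be $m$ minus the number of owned units, and let $\ell=H-t_0$. There are at most $501$ servers, of total rate $P-z$. Their requests sum to at most $(P-z)\ell+1002$, less $\gamma$ if a closing term ends at $H$. By Lemma III.2 this is at most $P\ell$, so Lemma II.2 applies. ∎

From now on let $N\ge500$, and put $k=\lfloor N/100\rfloor-4\ge1$. Order the current regular items by their ends, with medium items before units in case of ties. The first $k$ are *chosen*. Let $H$ be the latest of their ends, and let $L=H-t_0$.

The *guests* are the chosen items, all short items of the phase, and all regular items created in $(t_0,H)$. Every other item meeting the phase covers all of it. Among these other items, the units are on throughout the phase, and the medium items are called *partners*. The total rate $F$ of the current guests is therefore constant, and $k/3\le F\le k+3$.

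Create $W=\lceil3F\rceil$ *ordinary slots*, and three more slots for the short items. The number $V=W+3$ of slots lies in $[k+3,3k+12]$. The number of partners lies between $N-k\ge99k+400\ge33V$ and $N<100(k+5)\le150V$. Distribute the partners evenly, so that each slot $\sigma$ has $n_\sigma$ of them with
$$33\le n_\sigma\le150. \tag{6}$$

### B. Leasing Operation

The time of each slot is divided into *leases*, whose ends are fixed when they begin. A guest holds one lease, covering the part of its term in the phase. Other leases are *empty*. Every new lease disturbs the slot's partners. So empty leases must end in time for future guests, but not too often.

Let $R(s)$ be the total rate of the regular guests placed so far that end after $s$. Let $Z(s)$ be the number of leases of ordinary slots granted so far that end after $s$. At an event $t\in[t_0,H)$ with next event $t'$, proceed as follows.

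1. Place the three short items in their slots. Place each new regular guest (at $t_0$, each chosen item) in a free ordinary slot.
2. Take the remaining free slots one at a time. Give each an empty lease ending at the least $s\in[t',H)$ with $Z(s)+1>3R(s)$, or at $H$ if there is no such $s$.

Since $Z$ is nonincreasing in $s$, an empty lease ends at $t'$, at $H$, or at a point where $R$ drops. Hence all leases end at events.

A lease starting at $t_0$ is *marked* if it holds a chosen item. A later lease is *marked* if the preceding lease of its slot held a paying item.

**Lemma IV.2.** Step 1 always finds enough free slots. At each event in $[t_0,H)$, at least one sixteenth of the leases that start are marked.

*Proof.* We maintain the invariant
$$Z(s)\le3R(s)\quad\text{for }t'\le s<H. \tag{7}$$
Initially $Z=R=0$. Step 1 preserves (7) because regular items have rate at least $1/3$. Step 2 preserves it by construction.

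When event $t$ is reached, we thus have $Z(t)\le 3R(t)$. At least $3(F-R(t))$ ordinary slots are then free. The new regular guests have total rate at most $F-R(t)$, so they fit.

At $t_0$, exactly $k$ of the $V\le3k+12\le16k$ leases are marked. Now let $s\in(t_0,H)$ be an event at which $n$ regular guests end. We show that at most $3n+10$ leases of ordinary slots end at $s$. This is clear if none of them is empty. Otherwise, consider the moment at which the last such empty lease is granted, at an event $t$. At that moment $Z(s)>3R(s)-1$.

*Case 1: $t'=s$.* The current regular guests have total rate at least $F-3$, so $R(s)\ge F-3-n$. The number of leases in question is at most
$$W-Z(s)<(3F+1)-3(F-3-n)+1=3n+11 .$$

*Case 2: $t'<s$.* After the grant, (7) gives $Z(s^-)\le3R(s^-)$. Suppose that $n'$ of the regular guests placed so far end at $s$. Then the number of leases granted so far that end at $s$ is
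$$Z(s^-)-Z(s)<3\bigl(R(s^-)-R(s)\bigr)+1\le3n'+1 .$$
Only the $n-n'$ leases of later guests are added, so the total is at most $3n$.

Including the three other slots, at most $3n+13$ leases start at $s$. Every item ending at $s$ is a guest, so by Lemma III.2 at least $\max(1,n)$ of these leases are marked. Finally, $3n+13\le16\max(1,n)$. ∎

Each guest receives its request (5) on its lease in one piece. A unit is on for the first $q$ time units of the lease. Any other guest is on for the last $q$.

### C. Transfer Operation

For a slot $\sigma$, let $U_\sigma$ be the total rate of its partners. Let $\varphi_\sigma(s)$ be the rate of its guest at time $s$, and let $x_\sigma(s)\in\{0,1\}$ indicate whether that guest is on. Both are zero during an empty lease.

The number $M=F+\sum_\sigma U_\sigma$ is an integer, since it equals $m$ minus the number of units that are not guests. Round each $U_\sigma+\varphi_\sigma(t_0)$ up or down to an integer $h_\sigma$ so that $\sum_\sigma h_\sigma=M$. This is the slot's default number of processors. By convention, put
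$$\varphi_\sigma(t_0^-)=h_\sigma-U_\sigma\in(-1,2).$$

**Definition IV.1 (Claim).** When a lease of $\sigma$ starts at $t$, the slot *claims* the signed amount of processor time
$$\bigl(\varphi_\sigma(t)-\varphi_\sigma(t^-)\bigr)(H-t)+\kappa-\frac{\gamma}{2}\,\mathbf 1[\text{the lease is marked}]. \tag{8}$$

The first term accounts for the change of load over the rest of the phase. The second pays for disturbing the partners. The third hands over time that a paying guest gives up.

Divide the phase into *epochs*
$$E_i=[H-2^{-i}L,\;H-2^{-i-1}L),\qquad i\ge0 .$$
Claims made in one epoch are settled in the next.

**Lemma IV.3.** There are integer-valued functions $D_\sigma$ on the phase with the following properties.

1. $|D_\sigma|\le9$ and $\sum_\sigma D_\sigma\le0$ at all times.
2. $\int_{t_0}^H D_\sigma$ equals the sum of the claims of $\sigma$.
3. $D_\sigma$ is zero on $E_0$, and on $E_{i+1}$ if $\sigma$ makes no claim in $E_i$. Otherwise it has at most two jumps inside $E_{i+1}$, and its values there are known when $E_{i+1}$ begins.

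*Proof.* At any event, the first terms of (8) sum to zero over the slots, because $\sum_\sigma\varphi_\sigma$ equals $F$ both before and after. The other terms have a nonpositive sum, by Lemma IV.2 and $\gamma/2=16\kappa$.

Fix $i$. Let $y_\sigma$ be the sum of the claims of $\sigma$ in $E_i$, divided by $|E_{i+1}|=2^{-i-2}L$. We have just seen that $\sum_\sigma y_\sigma\le0$.

Suppose $\sigma$ claims at times $s_1<\dots<s_j$ in $E_i$. The partial sums of its rate changes are $\varphi_\sigma(s_l)-\varphi_\sigma(s_1^-)$, which are at most $2$ in absolute value. The weights $H-s_l$ are positive, decreasing and at most $2^{-i}L$. By summation by parts, the first terms of its claims total at most $2\cdot2^{-i}L$ in absolute value.

Since $H$ and the $s_l$ are grid points, $j\le2^{-i}L/g$. The rest of each claim is at most $\gamma/2=g/12$ in absolute value. Hence
$$|y_\sigma|\le4\,(2+1/12)<9 .$$

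Apply Lemma II.2 on $E_{i+1}$ to the amounts $(y_\sigma-\lfloor y_\sigma\rfloor)|E_{i+1}|$, with $P=-\sum_\sigma\lfloor y_\sigma\rfloor$. Its hypothesis holds because $\sum_\sigma y_\sigma\le0$. On $E_{i+1}$, let $D_\sigma$ be $\lfloor y_\sigma\rfloor$ plus the indicator of the set obtained for $\sigma$. On $E_0$, let it be zero. All three properties follow. ∎

At time $s$, the partners of $\sigma$ share
$$P_\sigma(s)=h_\sigma+D_\sigma(s)-x_\sigma(s)$$
processors. Their frames are obtained by cutting the phase at the following points:

- the start of each lease of $\sigma$, and the jump of $x_\sigma$ inside that lease, if any;
- for each epoch in which $\sigma$ claims, both ends of the next epoch and the jumps of $D_\sigma$ inside it.

If $\sigma$ has $\lambda$ leases, this gives at most $6\lambda$ frames. The function $P_\sigma$ is constant on each frame.

The end of a frame is known when the frame begins. Indeed, the end of a lease and the jump inside it are known at the start of the lease. A claim is made at a cut and determines the two ends of the next epoch. The first of these ends is again a cut, at which the jumps of $D_\sigma$ in that epoch become known.

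In a frame of length $\ell$, a partner of rate $w$ is given the on-time
$$\Bigl(w+\frac{P_\sigma-U_\sigma}{n_\sigma}\Bigr)\ell. \tag{9}$$
We have $|P_\sigma-U_\sigma|\le11$, $n_\sigma\ge33$ and $w\in[1/3,2/3]$, so this amount lies in $[0,\ell]$. The amounts sum to $P_\sigma\ell$. In particular $P_\sigma\ge0$, and Lemma II.2 places them on $P_\sigma$ processors.

### D. Correctness

**Lemma IV.4.** A phase with $N\ge500$ is correct.

*Proof.* *Processors.* The number of guests and partners that are on is at most $\sum_\sigma(h_\sigma+D_\sigma)\le M$. The remaining units use $m-M$ processors.

*Guests.* A server that is a guest has its lease as a single frame. It receives its request there, which gives the required yield.

*Units.* An owned unit is off only if it is a guest that ends at some $b\le H$, and then only during its last $\gamma-2$ time units. Its owner's server has a closing term ending at $b$. We claim that this term is a guest.

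This is clear if the term is short or starts after $t_0$. Otherwise it is a medium item current at $t_0$. Owned units are created only between terms, so the unit was also current at $t_0$, and hence it was chosen. The medium item has the same end and precedes it in the order, so it was chosen too.

The server has rate at least $1/3$, so its request is at least $g/3+2-\gamma>\gamma$. This request is served at the end of the lease. Thus (A2) holds.

*Partners.* Let slot $\sigma$ have $\lambda$ leases, and let $\pi$ of them hold paying items that end by $H$. Each mark in $\sigma$ is due to one of these items, and each of them accounts for at most two marks. With integrals taken over the phase,
$$(h_\sigma-U_\sigma)L+\sum_t\bigl(\varphi_\sigma(t)-\varphi_\sigma(t^-)\bigr)(H-t)=\int\varphi_\sigma ,$$
where the sum is over the starts of the leases. Lemma IV.3 and (8) therefore give
$$\int(h_\sigma+D_\sigma-U_\sigma)\ge\int\varphi_\sigma+\kappa\lambda-\gamma\pi .$$
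By (5),
$$\int x_\sigma\le\int\varphi_\sigma+2\lambda-\gamma\pi .$$
Subtracting yields $\int(P_\sigma-U_\sigma)\ge(\kappa-2)\lambda$.

By (6) and (9), a partner of rate $w$ is on for at least $wL+2046\lambda/150\ge wL+12\lambda$ time units. It has at most $6\lambda$ frames, so its total yield is at least $wL$. ∎

**Theorem IV.1 (Constant Allowance).** Let $c=2^{21}$. For every $m\ge1$ and $\Delta>0$ there is a deterministic on-line algorithm that, on any admissible sequence, gives every job net service at least
$$u_J(d_J-r_J)-c\Delta$$
on $m$ identical processors. It switches jobs only at multiples of $\Delta$.

*Proof.* By Lemmas IV.1 and IV.4, the allocation is adequate. Apply Theorem III.1 and then Lemma II.1. The loss is $16\gamma=2^{20}$ time units, each of length $2\Delta$. ∎

**Corollary IV.1.** If each dispatch costs at most $\Delta$, then all deadlines are met under condition (1). In particular, sporadic tasks with execution requirements $C_i$, periods $T_i$ and implicit deadlines are schedulable whenever
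$$\max_i\frac{C_i+c\Delta}{T_i}\le1\qquad\text{and}\qquad\sum_i\frac{C_i+c\Delta}{T_i}\le m .$$

*Proof.* Run the algorithm with the utilizations defined in (1). Each job is offered net service at least $C_J$. If it finishes early, the rest of its time is left idle. ∎

### E. Illustration

Take a phase $[0,L)$, and disregard the initial claims and the terms $\kappa$ and $\gamma/2$ in (8). At time $L/4$, two guests of rate $1/2$ end. They are replaced in their slots by guests of rates $2/3$ and $1/3$. The two slots claim $L/8$ and $-L/8$.

These claims are settled in $E_1=[L/2,3L/4)$. For half of that epoch, one processor passes from the second slot to the first. No other slot takes part in this transfer, however large $m$ is.

## V. Assessment

The allowance in Theorem IV.1 has the best possible order. The classical instance on which the wrap-around rule is tight shows that, for $m\ge2$, paying only for the first dispatch of each job is not enough.

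**Theorem V.1.** Let $c'\ge0$. Suppose that every admissible sequence on $m$ processors has a schedule, even an off-line one, giving each job net service at least $u_J(d_J-r_J)-c'\Delta$. Then $c'\ge2m/(m+1)$.

*Proof.* Take $m+1$ jobs of utilization $m/(m+1)$ with window $[0,T)$, where $T>(m+1)^2c'\Delta$. Join a job to a processor if it has a segment longer than $\Delta$ there.

Some component of this graph has $p$ processors and more than $p$ jobs. If $p<m$, its jobs lack at least
$$\Bigl(\frac{(p+1)m}{m+1}-p\Bigr)T\ge\frac{T}{m+1}>(m+1)c'\Delta$$
in total, which is impossible. So $p=m$ and the graph is connected. It then has at least $2m$ edges, each wasting $\Delta$. Hence $(m+1)c'\Delta\ge2m\Delta$. ∎

For comparison, consider a scheduler that gives every task some net service between any two consecutive deadlines. Take $2m$ tasks of utilization $1/2$ with equal periods and distinct offsets. At most $m$ tasks are running when such an interval begins, so at least $m$ must be dispatched in it. There is one such interval per job. This scheduler therefore loses at least $m\Delta$ per job on average, against $O(\Delta)$ for every job in Theorem IV.1.

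The result has three limitations. The constant has not been optimized and is too large for direct practical use. The cost $\Delta$ covers dispatches, but not the computation of the schedule. Finally, the algorithm may spend spare capacity on dispatches, so it does not keep their number low in a lightly loaded system.

## VI. Related Work

The closest work is [1] and its continuation [2]. Packing jobs into EDF servers, and scheduling the idle time of heavy jobs by duality, are taken from there. Duality for $m+1$ tasks goes back to [6].

Pfair [7] and DP-Fair [8] obtain optimality by following the fluid schedule at every quantum or every deadline. Pfair has been extended to tasks that join and leave [9]. EKG [10] makes at most $2k$ preemptions per job on average with groups of $k$ processors, and reaches full utilization at $k=m$. U-EDF [11] and QPS [12] are optimal for sporadic tasks. The idea of reserving a fluid share for future jobs, which underlies invariants (3) and (4), appears in [11], [13]. All these optimality proofs assume free preemptions.

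Inflating execution requirements is the usual way to account for overheads [4], [14]. A constant inflation suffices when each job has a fixed priority. Such schedulers, however, fail already on $m+1$ equal tasks of utilization slightly above $1/2$. Overhead-aware tests are also known for a boundary-fair scheduler [15] and for semi-partitioned schedulers [16]. Migration delays have been studied off-line for makespan minimization [17].

We know of no earlier guarantee that combines the full capacity $m$ with an inflation of $O(\Delta)$ per job, even for periodic tasks. The leasing and transfer operations of Section IV are the main new ingredients.

## VII. Conclusion

As on one processor, dispatch costs on identical multiprocessors can be covered by adding a constant number of them to each job and then checking utilizations. This holds on-line, with switches only at clock ticks, and without a fixed task set. The best constant lies between $2$ and $2^{21}$. Narrowing this gap, and treating processors of different speeds, remain open.
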